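# A Supporting-Line Proof of the Error Bounds for Test-Time Collaborative Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separately trained agents can classify an object jointly by averaging their scores over a network. Hu, Kayaalp, and Sayed bounded the error probability of this scheme by the sum of a prediction term and a training term. Most of their proof concerns the training term, which rests on two imported uniform deviation bounds and a reduction through the population risk. We give a shorter, self-contained proof. A supporting line of the loss, averaged over the training sample, shows that training can fail only if one scalar statistic is large. A single bounded-difference estimate then controls this statistic, with no contraction inequality, excess-risk bound, or union bound. We recover the guarantees under sufficient, finite-round, and finite-precision communication, each with the same prediction term and a strictly smaller training term.

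## I. Introduction

Agents that see different views of an object may be unable to train a common model, yet still be able to consult one another when a decision is due. In social machine learning [2], [3], each agent fits and centers its own score function, and the network pools the scores of a stream of observations. Hu, Kayaalp, and Sayed [1] studied the case of a single testing example, with dependent views and with scores pooled by DeGroot averaging [4].

Their main result [1, Theorem 1] has two parts. The first bounds the conditional error of a trained network whose mean score has margin $\delta$ under both classes. The second gives an explicit unconditional bound by adding the probability that training misses this margin. The first part follows directly from a concentration inequality. The second requires [1, Proposition 2], whose proof builds on [2] and [3] and accounts for most of the work.

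### A. Our work

The existing argument passes from the empirical risk to the population risk, and from there to the margin. The first passage requires uniform convergence of a nonlinear loss, although the margin is linear in the score function. We linearize the loss on the training sample, so that only a linear quantity has to be transferred to the population. This gives the following results.

(i) We prove both parts of [1, Theorem 1]. The training part reduces to one identity, one supporting line, and one concentration estimate.

(ii) The shorter proof gives a better training term. The complexity $\rho$ becomes $\rho/3$, the imbalance factor $\alpha^2$ becomes $\alpha$, and the prefactor $2$ disappears.

(iii) We obtain the finite-round and finite-precision extensions [1, Theorems 2 and 3] together, from a one-step recursion.

No lemma of [1]–[3] is used, and the classical concentration and symmetrization inequalities that we need are proved below. The PAC-style bound [1, Theorem 4] is logically separate from these results and is not treated.

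### B. Related Literature

*1) Social machine learning:* The model and the prediction bounds are those of [1]. Bordignon, Vlaski, Matta, and Sayed [2] used convexity to relate the population logistic risk to the separation of the class means. Hu, Bordignon, Kayaalp, and Sayed [3] extended this to general losses and positive margins, and introduced the quantity $\mathcal E$ used below. Approximate optimization was added in [1]. We keep their idea of exploiting convexity, but apply it to the empirical risk.

*2) Linear surrogates of convex losses:* Our argument passes through the empirical correlation between labels and scores. This statistic underlies the unhinged loss of van Rooyen, Menon, and Williamson [5], who also view that loss as a linear approximation of convex losses. It is central to the loss factorization of Patrini, Nielsen, Nock, and Carioni [6] as well. Here it is combined with the centering term into a single empirical process, whose mean is bounded by standard symmetrization [7].

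*3) Concentration of measure:* Our concentration tool is McDiarmid's inequality [8], extended to laws with approximate tensorization of entropy [9]. This extension is quoted without proof in [1]. The proof we include is the usual Herbst argument [10, Ch. 6], and we claim no novelty for it.

**Notation:** Labels are written $y$, while $\gamma\in\{+1,-1\}$ denotes a fixed class. The Euclidean norm is $\|\cdot\|$, the $k$th coordinate vector is $e_k$, and $\overline{\mathcal C}$ is the complement of an event $\mathcal C$. As usual, suprema and infima over function classes are assumed measurable.

## II. Problem Formulation

There are $K$ agents. An example consists of a uniform label $y\in\{+1,-1\}$ and views $h=(h_1,\ldots,h_K)$, whose joint law given $y=\gamma$ is $P_\gamma$. Let $Q_k$ be the law of $(h_k,y)$.

### A. The Training Phase

Agent $k$ has samples $(h_{k,n},y_{k,n})\sim Q_k$ for $1\le n\le N_k$. With $N_{\max}=\max_kN_k$, the blocks

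$$
B_n=\bigl((h_{k,n},y_{k,n})\bigr)_{k:\,N_k\ge n},\qquad 1\le n\le N_{\max},
$$

are independent. Dependence within a block is arbitrary. The agent uses a loss $\Phi$ and a class $\mathcal F_k$ of real-valued score functions.

**Assumption 1 (Loss).** The function $\Phi:\mathbb R\to\mathbb R$ is convex, non-increasing, and $L$-Lipschitz, with $L>0$.

**Assumption 2 (Bounded scores).** For some $\beta>0$, all functions in all the classes $\mathcal F_k$ take values in $[-\beta,\beta]$.

A possibly randomized algorithm returns $\widehat f_k\in\mathcal F_k$. We say that it has deterministic tolerance $\varepsilon_k\ge0$ if, almost surely,

$$
\frac1{N_k}\sum_{n=1}^{N_k}\Phi\bigl(y_{k,n}\widehat f_k(h_{k,n})\bigr)
\le\inf_{f_k\in\mathcal F_k}\frac1{N_k}\sum_{n=1}^{N_k}\Phi\bigl(y_{k,n}f_k(h_{k,n})\bigr)+\varepsilon_k. \tag{1}
$$

The agent deploys the centered score

$$
c_k(\cdot)=\widehat f_k(\cdot)-\frac1{N_k}\sum_{n=1}^{N_k}\widehat f_k(h_{k,n}). \tag{2}
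$$

Thus $|c_k|\le2\beta$, and the values of $c_k$ lie in an interval of length $2\beta$. Let $\mathcal T$ be the $\sigma$-field generated by the training samples and the randomness of the algorithms.

### B. The Prediction Phase

A testing example $(h^*,y^*)$ is drawn independently of $\mathcal T$. The vector of decision statistics evolves by

$$
x_0=\bigl(c_k(h_k^*)\bigr)_{k=1}^K,\qquad x_{t+1}=A^\top x_t. \tag{3}
$$

**Assumption 3 (Network).** The matrix $A$ is nonnegative and its columns sum to one. Its graph is strongly connected and has a self-loop.

By Perron–Frobenius theory [11], there is a positive probability vector $\pi$ with $A\pi=\pi$, and the second-largest eigenvalue modulus $\sigma_A$ is less than one. Moreover, each $\sigma\in(\sigma_A,1)$ admits a constant $C(A,\sigma)$ such that

$$
\bigl|[A^t]_{\ell k}-\pi_\ell\bigr|\le C(A,\sigma)\sigma^t\qquad\text{for all }\ell,k,t. \tag{4}
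$$

Every coordinate of $x_t$ therefore converges to $\pi^\top x_0$. Agents predict by the sign of their statistic, with any fixed rule for ties.

To describe the dependence among views, let $G\ge0$ be a function of a random vector $X=(X_1,\ldots,X_m)$, and put $\operatorname{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. Write $\mathbb E_i$ and $\operatorname{Ent}_i$ for expectation and entropy conditional on all coordinates except $X_i$. The law of $X$ satisfies *approximate tensorization of entropy* with constant $\tau$, abbreviated ATE($\tau$), if

$$
\operatorname{Ent}(G)\le\tau\sum_{i=1}^m\mathbb E\operatorname{Ent}_i(G) \tag{5}
$$

for all bounded measurable $G\ge0$.

**Assumption 4 (Dependence among views).** Each $P_\gamma$ satisfies ATE($\tau_\gamma$) for some $\tau_\gamma\ge1$.

Both laws then satisfy ATE($\tau_{\max}$), where $\tau_{\max}=\max_\gamma\tau_\gamma$. Assumptions 1–4 all follow from those of [1].

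## III. Performance Guarantees

We state the training guarantee first and the classification guarantees next. We then compare the proof with the earlier one.

### A. Network Margin and Training Guarantee

Let $m^\gamma\in\mathbb R^K$ be the vector of class-conditional mean scores, $m_k^\gamma=\int c_k(h_k)\,dP_\gamma(h)$. For $\delta\ge0$, the margin event is

$$
\mathcal C_\delta=\bigl\{\gamma\,\pi^\top m^\gamma>\delta\ \text{ for both }\gamma=\pm1\bigr\}\in\mathcal T. \tag{6}
$$

Its probability is controlled by the following quantities from [1]. With independent uniform signs $\xi_n$, independent of the data, let

$$
\rho_k=\mathbb E\sup_{f_k\in\mathcal F_k}\Bigl|\frac1{N_k}\sum_{n=1}^{N_k}\xi_nf_k(h_{k,n})\Bigr|,\qquad
\rho=\sum_k\pi_k\rho_k,\qquad
\alpha=\sum_k\pi_k\frac{N_{\max}}{N_k}\ge1,
$$

$$
\mathsf R^o=\sum_k\pi_k\inf_{f_k\in\mathcal F_k}\mathbb E_{Q_k}\Phi\bigl(yf_k(h_k)\bigr),\qquad
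\varepsilon_{\rm opt}=\sum_k\pi_k\varepsilon_k.
$$

Finally, define real numbers $d$ and $\mathcal E$ by

$$
d-\delta=4\mathcal E,\qquad \Phi(d)-\mathsf R^o-\varepsilon_{\rm opt}=8L\mathcal E. \tag{7}
$$

The solution exists and is unique, because $d\mapsto2L(d-\delta)-\Phi(d)$ is an increasing bijection of $\mathbb R$. The number $\mathcal E$ is denoted $\mathcal E_\Phi(\mathsf R^o+\varepsilon_{\rm opt},\delta)$ in [1].

**Proposition 1 (Training guarantee).** *Let Assumptions 1–3 and (1) hold, and let $\delta\ge0$. If $\rho<3\mathcal E$, then*

$$
\mathbb P(\overline{\mathcal C_\delta})\le p_{\rm tr}:=\exp\Bigl\{-\frac{8N_{\max}}{\alpha\beta^2}\Bigl(\mathcal E-\frac\rho3\Bigr)^2\Bigr\}. \tag{8}
$$

*Proof.* See Appendix B. ∎

The hypotheses of [1, Proposition 2] include $\rho<\mathcal E$, and its bound on the same probability is

$$
2\exp\Bigl\{-\frac{8N_{\max}}{\alpha^2\beta^2}(\mathcal E-\rho)^2\Bigr\}. \tag{9}
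$$

Since $\alpha\ge1$ and $\rho\ge0$, Proposition 1 applies whenever that result does, and (8) is strictly smaller than (9).

The change in the power of $\alpha$ matters for unequal datasets. The factor $N_{\max}/\alpha=(\sum_k\pi_k/N_k)^{-1}$ is a weighted harmonic mean, so it increases with every $N_k$. For $K\ge2$, the factor $N_{\max}/\alpha^2$ tends to zero if one dataset grows while the others stay fixed.

### B. Sufficient-Communication Classification Guarantee

Let $P_e$ be the error probability of the consensus decision $\operatorname{sgn}(\pi^\top x_0)$, taken over both training and testing.

**Theorem 1 (Sufficient communication).** *Let Assumptions 2–4 hold, and let $\delta\ge0$. Almost surely on $\mathcal C_\delta$,*

$$
\mathbb P\bigl(y^*\pi^\top x_0\le0\mid\mathcal T\bigr)\le\exp\Bigl\{-\frac{\delta^2}{2\tau_{\max}\beta^2\|\pi\|^2}\Bigr\}. \tag{10}
$$

*Under the further hypotheses of Proposition 1,*

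$$
P_e\le\exp\Bigl\{-\frac{\delta^2}{2\tau_{\max}\beta^2\|\pi\|^2}\Bigr\}+p_{\rm tr}. \tag{11}
$$

*Proof.* See Appendix C. ∎

Inequality (10) is the first assertion of [1, Theorem 1]. The second assertion is (11) with $p_{\rm tr}$ replaced by the larger quantity (9). Hence that theorem is recovered in full.

### C. Finite-Round and Finite-Precision Communication

Take a uniform grid of spacing $\Delta$ with endpoints $\pm2\beta$. In the quantized protocol of [1], the update in (3) becomes

$$
x_{t+1}=A^\top q_t. \tag{12}
$$

Here $q_{k,t}$ is obtained by rounding $x_{k,t}$ at random to one of the two adjacent grid points, so that its conditional mean is $x_{k,t}$. Each agent uses fresh independent randomness in each round. Rounding and averaging both preserve $[-2\beta,2\beta]$, so the recursion is well defined. We include exact communication as the case $\Delta=0$, $q_t=x_t$.

Fix $\sigma$ and $C(A,\sigma)$ as in (4), and set

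$$
r_t=\delta-2\beta KC(A,\sigma)\sigma^t,\qquad
V_{k,t}=\tau_{\max}\beta^2\|A^te_k\|^2+\frac{\Delta^2}4\sum_{j=1}^t\|A^je_k\|^2.
$$

**Theorem 2 (Limited communication).** *Let Assumptions 2–4 hold. For every agent $k$ and every $t\ge0$ with $r_t>0$, almost surely on $\mathcal C_\delta$,*

$$
\mathbb P\bigl(y^*x_{k,t}\le0\mid\mathcal T\bigr)\le\exp\Bigl\{-\frac{r_t^2}{2V_{k,t}}\Bigr\}. \tag{13}
$$

*Under the further hypotheses of Proposition 1, the error probability of agent $k$ at round $t$ is at most the right side of (13) plus $p_{\rm tr}$.*

*Proof.* See Appendix D. ∎

The case $\Delta=0$ gives [1, Theorem 2]. The case $\Delta=4\beta/(L_b-1)$, for a grid of $L_b$ levels, gives [1, Theorem 3].

### D. Relation to the Earlier Proof

*1) Training:* The proof in [1] imports two uniform deviation bounds from [2], one for the centering term and one for the risk. The latter concerns the scores composed with $\Phi$, whose complexity is related to $\rho$ by the contraction inequality [12]. The proof then bounds the excess population risk of the trained functions and converts it into a separation of the class means. It ends by splitting margin failure into two events and balancing their probabilities.

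In Appendix B, the population risk of the trained functions never appears. The only nonlinear statistic of the loss is the minimum empirical risk, whose expectation is at most $\mathsf R^o$ because the expectation of an infimum is at most the infimum of the expectations. This removes uniform convergence of the loss, and with it contraction and the excess-risk step. Since the centering error is absorbed into the same linear process as the class separation, only one failure event remains.

*2) Prediction:* The deduction of (10) from bounded differences is the same as in [1]. For quantization, we use the same conditioning principle as [1], but apply it directly to the vector $x_t$. This avoids introducing a parallel unquantized trajectory and recombining two dependent error terms.

## IV. Concluding Remarks

The classification guarantees of [1] depend on training only through two mean scores. To control these, it suffices that a small empirical loss forces a large empirical correlation between labels and scores, and that this linear statistic generalizes. Proposition 1 does not involve the testing protocol, so it can replace (9) in any analysis based on the event $\mathcal C_\delta$. We do not claim that its constants are optimal.

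## Appendix A. The Bounded-Difference Inequality

The following classical lemma serves for the training blocks, the testing views, and the rounding noise.

**Lemma A.1 (Bounded differences).** *Let the law of $X=(X_1,\ldots,X_m)$ satisfy ATE($\tau$). Let $F=F(X)$ be bounded and measurable, and suppose that changing coordinate $i$ changes $F$ by at most $b_i$. If $v\ge\frac\tau4\sum_ib_i^2$, then*

$$
\log\mathbb Ee^{\theta F}\le\theta\,\mathbb EF+\frac{v\theta^2}2\qquad(\theta>0), \tag{A.1}
$$

*and, when $v>0$,*

$$
\mathbb P(F\ge\mathbb EF+a)\le e^{-a^2/(2v)}\qquad(a\ge0). \tag{A.2}
$$

*For independent coordinates, these conclusions hold with $\tau=1$.*

*Proof.* For a bounded variable $Y$ with $\psi(\theta)=\log\mathbb Ee^{\theta Y}$, direct differentiation gives

$$
\frac{\operatorname{Ent}(e^{\theta Y})}{\mathbb Ee^{\theta Y}}=\theta\psi'(\theta)-\psi(\theta)=\int_0^\theta z\,\psi''(z)\,dz.
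$$

Here $\psi''(z)$ is the variance of $Y$ under an exponentially tilted law. It is at most $b^2/4$ if $Y$ lies in an interval of length $b$. Applied conditionally, this yields

$$
\operatorname{Ent}_i(e^{\theta F})\le\frac{\theta^2b_i^2}8\,\mathbb E_ie^{\theta F}.
$$

Now take $Y=F$. By (5), $\theta\psi'-\psi\le v\theta^2/2$, that is, $(\psi/\theta)'\le v/2$. Since $\psi(\theta)/\theta\to\mathbb EF$ as $\theta\downarrow0$, integration proves (A.1). For $a>0$, Markov's inequality with $\theta=a/v$ gives (A.2), and the case $a=0$ is trivial.

For independent coordinates, it remains to check (5) with $\tau=1$ and $G=e^{\theta F}$. Put

$$
U_i=\frac{\mathbb E[G\mid X_1,\ldots,X_i]}{\mathbb E[G\mid X_1,\ldots,X_{i-1}]}.
$$

Telescoping gives $\operatorname{Ent}(G)=\sum_i\mathbb E[G\log U_i]$, and independence gives $\mathbb E_iU_i=1$. By $\log z\le z-1$,

$$
\mathbb E_i[G\log U_i]-\operatorname{Ent}_i(G)=\mathbb E_i\Bigl[G\log\frac{U_i\,\mathbb E_iG}{G}\Bigr]\le\mathbb E_i\bigl[U_i\,\mathbb E_iG-G\bigr]=0.
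$$

Taking expectations and summing over $i$ completes the proof. ∎

## Appendix B. Proof of Proposition 1

For a function $g(k,h,y)$ of an agent, a local view, and a label, define the two averages

$$
\widehat{\mathsf P}g=\sum_k\frac{\pi_k}{N_k}\sum_{n=1}^{N_k}g(k,h_{k,n},y_{k,n}),\qquad
\mathsf Pg=\sum_k\pi_k\int g(k,h,y)\,dQ_k(h,y).
$$

Regard $f\in\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_K$ as the function $(k,h,y)\mapsto f_k(h)$, and set

$$
W=\inf_{f\in\mathcal F}\widehat{\mathsf P}\,\Phi(yf),\qquad
Z=\sup_{f\in\mathcal F,\ \gamma=\pm1}(\widehat{\mathsf P}-\mathsf P)\bigl[(y+\gamma)f\bigr].
$$

By Assumption 1, $\Phi$ has a supporting line at the point $d$ of (7), with slope $-s$ for some $s\in[0,L]$:

$$
\Phi(z)\ge\Phi(d)+s(d-z)\qquad\text{for all }z\in\mathbb R. \tag{B.1}
$$

Put $\kappa=2L+s$. We will apply Lemma A.1 once, to the statistic

$$
F=W-\mathsf R^o+sZ.
$$

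*Margin failure makes $F$ large.* The factor $y+\gamma$ equals $2\gamma$ when $y=\gamma$ and vanishes otherwise. Since labels are uniform, (2) gives the identity

$$
\gamma\,\pi^\top m^\gamma
=\mathsf P\bigl[(y+\gamma)\widehat f\,\bigr]-\gamma\widehat{\mathsf P}\widehat f
=\widehat{\mathsf P}\bigl[y\widehat f\,\bigr]-(\widehat{\mathsf P}-\mathsf P)\bigl[(y+\gamma)\widehat f\,\bigr]. \tag{B.2}
$$

On $\overline{\mathcal C_\delta}$, the left side is at most $\delta$ for some $\gamma$, so $\widehat{\mathsf P}[y\widehat f\,]\le\delta+Z$. Average (1) with weights $\pi_k$, using that $\mathcal F$ is a product, and then apply (B.1). Almost surely on $\overline{\mathcal C_\delta}$, this gives

$$
W+\varepsilon_{\rm opt}\ \ge\ \widehat{\mathsf P}\,\Phi(y\widehat f\,)\ \ge\ \Phi(d)+s\bigl(d-\widehat{\mathsf P}[y\widehat f\,]\bigr)\ \ge\ \Phi(d)+s(d-\delta)-sZ.
$$

By (7), it follows that

$$
F\ge8L\mathcal E+4s\mathcal E=4\kappa\mathcal E\qquad\text{almost surely on }\overline{\mathcal C_\delta}. \tag{B.3}
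$$

*The mean of $F$.* We have $\mathbb EW\le\inf_f\mathsf P\Phi(yf)=\mathsf R^o$. Also,

$$
Z\le\sup_f\bigl|(\widehat{\mathsf P}-\mathsf P)[yf]\bigr|+\sup_f\bigl|(\widehat{\mathsf P}-\mathsf P)f\bigr|.
$$

Each supremum has mean at most $2\rho$, by symmetrization. To see this, fix $k$, write $z_n=(h_{k,n},y_{k,n})$, and let $(z_n')$ be an independent copy of this sample. Let $g$ range over either $\mathcal F_k$ or $\{yf_k:f_k\in\mathcal F_k\}$. Jensen's inequality and the symmetry of each pair $(z_n,z_n')$ give

$$
\mathbb E\sup_g\Bigl|\frac1{N_k}\sum_ng(z_n)-\mathbb E_{Q_k}g\Bigr|
\le\mathbb E\sup_g\Bigl|\frac1{N_k}\sum_n\xi_n\bigl(g(z_n)-g(z_n')\bigr)\Bigr|\le2\rho_k.
$$

The last step holds for both classes because, given the data, the products $\xi_ny_{k,n}$ are again independent uniform signs. Summing with weights $\pi_k$ proves the claim. Thus $\mathbb EZ\le4\rho$, and since $3s\le\kappa$,

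$$
\mathbb EF\le4s\rho\le\frac{4\kappa\rho}3. \tag{B.4}
$$

*The fluctuations of $F$.* Block $B_n$ has total weight $w_n=\sum_{k:N_k\ge n}\pi_k/N_k$ in $\widehat{\mathsf P}$. These weights sum to one and are at most $\alpha/N_{\max}$, so $\sum_nw_n^2\le\alpha/N_{\max}$.

The functions $\Phi(yf)$ take values in an interval of length $2L\beta$, and the functions $(y+\gamma)f$ take values in $[-2\beta,2\beta]$. Replacing $B_n$ therefore changes $W$ by at most $2L\beta w_n$ and $Z$ by at most $4\beta w_n$. Since $s\le L$, it changes $F$ by at most

$$
(2L+4s)\beta w_n\le2\kappa\beta w_n.
$$

The blocks are independent, so Lemma A.1 applies with $v=\kappa^2\beta^2\alpha/N_{\max}$. By (B.3), (B.4), and (A.2),

$$
\mathbb P(\overline{\mathcal C_\delta})
\le\mathbb P\Bigl(F\ge\mathbb EF+4\kappa\bigl(\mathcal E-\tfrac\rho3\bigr)\Bigr)
\le\exp\Bigl\{-\frac{8N_{\max}}{\alpha\beta^2}\Bigl(\mathcal E-\frac\rho3\Bigr)^2\Bigr\}.\qquad∎
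$$

## Appendix C. Proof of Theorem 1

Condition on $\mathcal T$ and on $y^*=\gamma$. The functions $c_k$ are then fixed, $h^*$ has law $P_\gamma$, and $x_0$ has mean $m^\gamma$.

Changing view $k$ changes $-\gamma\pi^\top x_0$ by at most $2\beta\pi_k$. On $\mathcal C_\delta$, the mean of this variable is less than $-\delta$. By (A.2) with $a=\delta$ and $v=\tau_{\max}\beta^2\|\pi\|^2$, the probability that it is nonnegative is at most the right side of (10). Averaging over $\gamma$ proves (10).

A classification error implies $y^*\pi^\top x_0\le0$. Bound the conditional probability of this event by (10) on $\mathcal C_\delta$ and by one elsewhere. Taking expectations and applying Proposition 1 gives (11). ∎

## Appendix D. Proof of Theorem 2

Condition as in Appendix C. For $u\in\mathbb R^K$, let $\Psi_t(u)=\log\mathbb Ee^{u^\top x_t}$ under this conditional law. Changing view $k$ changes $u^\top x_0$ by at most $2\beta|u_k|$, so (A.1) gives

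$$
\Psi_0(u)\le u^\top m^\gamma+\tfrac12\tau_{\max}\beta^2\|u\|^2. \tag{D.1}
$$

Given $x_t$, the vector $q_t$ has mean $x_t$ and independent coordinates, each confined to an interval of length $\Delta$. Apply (A.1) conditionally to $u^\top x_{t+1}=(Au)^\top q_t$ and then average over $x_t$. The result is

$$
\Psi_{t+1}(u)\le\Psi_t(Au)+\tfrac18\Delta^2\|Au\|^2. \tag{D.2}
$$

Iterating (D.2) and ending with (D.1), we obtain, for $\theta>0$,

$$
\Psi_t(-\theta\gamma e_k)\le-\theta\gamma(A^te_k)^\top m^\gamma+\tfrac12\theta^2V_{k,t}.
$$

Since $|m_\ell^\gamma|\le2\beta$, (4) and (6) give $\gamma(A^te_k)^\top m^\gamma\ge r_t$ on $\mathcal C_\delta$. Markov's inequality then yields

$$
\mathbb P\bigl(\gamma x_{k,t}\le0\mid\mathcal T,\,y^*=\gamma\bigr)\le e^{\Psi_t(-\theta\gamma e_k)}\le\exp\bigl\{-\theta r_t+\tfrac12\theta^2V_{k,t}\bigr\}.
$$

Taking $\theta=r_t/V_{k,t}$ and averaging over $\gamma$ proves (13). The unconditional bound follows by adding $\mathbb P(\overline{\mathcal C_\delta})\le p_{\rm tr}$, as in Appendix C. ∎
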